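# Non-uniform average sampling in shift-invariant spaces: quasi-analyticity in place of the frame condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aldroubi, Sun and Tang proved that an approximation-projection algorithm recovers the functions of a finitely generated shift-invariant space from sufficiently dense and narrow local averages, if the generators lie in $W_0(L^1)$ and their shifts form a $p$-frame. We replace the $p$-frame condition by a strictly weaker one: the Zak transform of the generators belongs to a quasi-analytic Denjoy–Carleman class near each frequency at which its rank drops. We show that the closed span of the shifts then lies in a space with finitely many stable generators. Consequently the algorithm converges geometrically in $L^p(\mathbb R^d)$, with thresholds for the density and the width that serve all $1\le p\le\infty$. For a weight $\omega$ satisfying a mild regularity condition, these conclusions hold for all continuous generators of size $O(e^{-\omega(|x|)})$ if and only if $\int_1^\infty\omega(t)t^{-2}dt=\infty$. Noise estimates are given, as well as convergence rates under a Hölder condition.

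*Key words and phrases.* Irregular sampling, local averages, shift-invariant spaces, amalgam spaces, quasi-analytic classes.

## 1. Introduction

A measuring device records averages of a signal $f$ near the points of a set $X=\{x_j:j\in J\}\subset\mathbb R^d$, and these points seldom form a lattice. To recover $f$ from such data one needs a model for the signal. A standard model is the shift-invariant space

$$V^p(\Phi)=\Big\{\sum_{i=1}^r\sum_{k\in\mathbb Z^d}c_{ik}\,\phi_i(\cdot-k):\ (c_{ik})_k\in\ell^p(\mathbb Z^d)\Big\}\tag{1.1}$$

with generator $\Phi=(\phi_1,\dots,\phi_r)$; see the survey [3]. We write $S^p(\Phi)$ for the closure of $V^p(\Phi)$ in $L^p(\mathbb R^d)$. Given averaging functions $\psi_{x_j}$, one asks for the stability estimate

$$c\|f\|_p\le\big\|(\langle f,\psi_{x_j}\rangle)_{j\in J}\big\|_{\ell^p}\le C\|f\|_p,\qquad f\in S^p(\Phi),\tag{1.2}$$

and for a fast method of computing $f$ from its averages.

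### 1.1. Average sampling and the frame condition

Approximation-projection (A-P) algorithms originate in the work of Feichtinger and Gröchenig on band-limited functions [14]. They were carried over to shift-invariant spaces in [2] and to local averages in [1]. Aldroubi, Sun and Tang [6, Theorems 3.1 and 3.2] proved that they converge geometrically in $V^p(\Phi)$ once the set $X$ is dense enough and the averages are narrow enough. They assume that $\Phi\in W_0(L^1)^r$ and that its shifts form a $p$-frame. By [5], the latter means that $V^p(\Phi)$ is closed, or equivalently that

$$\operatorname{rank}\big(\hat\Phi(\xi+k)\big)_{k\in\mathbb Z^d}\ \text{ is independent of }\xi.\tag{1.3}$$

This condition fails in very simple situations. Suppose that two models which reproduce constants are combined, so that $\Phi=(\phi_1,\phi_2)$ and $\sum_k\phi_i(\cdot-k)=1$. The rank at $\xi=0$ is then one, and (1.3) fails unless the rank is one everywhere. For example, it fails when $\phi_1,\phi_2$ are the convolutions of the indicator of the unit cube with Gaussian densities of different variances.

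The later extensions of [6] known to us retain a hypothesis of the same kind. This is so for general convolutors [7] and for signals with finite rate of innovation [24]. Nashed and Sun [21] assume that the space is the range of an idempotent integral operator. The sharp sampling theorems in [12, 15] concern a single totally positive generator.

Without (1.3), results are available for locally finite-dimensional spaces, which include the spaces with compactly supported generators. Sun [25] proved local reconstruction from dense samples in such spaces. Aldroubi and Sun [4] embedded them in spaces with finitely many compactly supported generators, and Jia [18] constructed stable generators for compactly supported $\Phi$ on the line. We borrow from these papers the idea of passing to better generators. For generators with unbounded support, however, local finite dimensionality is in general lost.

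In this paper we allow the rank to drop, and we ask only for quasi-analyticity near the frequencies where it does. Such generators are called *admissible* (Definition 2.1). They include all generators treated in [6]. They also include all continuous generators with exponential decay, with no condition on their shifts.

In Section 3.1 we show that, for admissible $\Phi$, the space $S^p(\Phi)$ lies in a space with finitely many stable generators in $W_0(L^1)$ (Theorem 3.1). We deduce that the A-P algorithm recovers every $f\in S^p(\Phi)$, $1\le p\le\infty$, from sufficiently dense and narrow averages (Theorem 3.2). The larger space is needed, because $S^1(\Phi)$ need not be complemented in $L^1$. In Section 3.2 we determine, among regular weights, exactly which decay makes (1.3) superfluous (Theorem 3.3). For instance, decay like $e^{-|x|/\log|x|}$ is enough, whereas decay like $e^{-|x|/\log^b|x|}$ with $b>1$ is not. Sections 3.3 and 3.4 treat noise and the convergence rate. All proofs are in Section 4.

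The main step is to express the Zak transform of $\Phi$ through finitely many of its spatial averages, with coefficients that have absolutely convergent Fourier series. We do this with a division lemma for infinite families of quasi-analytic functions (Lemma 4.1). Its proof uses the stratification method of Hörmander, Łojasiewicz and Malgrange [19]. The closest results are the division theorem of Bierstone and Milman [10] and the $C^m$ solvability theorems of Bierstone, Campesato and Milman [9], which concern a given finite system of divisors. We give a direct proof of the version that we need. It does not use Noetherianity of quasi-analytic rings; see [8] for that question.

## 2. Notations and preliminaries

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^d)$, and $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. The amalgam space $W(L^p)$ is defined by the norm

$$\|f\|_{W(L^p)}=\big\|\big(\|f\|_{L^\infty(k+[0,1]^d)}\big)_{k\in\mathbb Z^d}\big\|_{\ell^p},$$

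which dominates both $\|f\|_p$ and $\|f\|_\infty$. Its subspace of continuous functions is $W_0(L^p)$. We let $\mathcal D$ be the space of real $C^\infty$ functions with compact support in $(0,1)^d$.

For $F=(f_1,\dots,f_N)\in W(L^1)^N$ define

$$T_Fc=\sum_{i,k}c_{ik}f_i(\cdot-k),\qquad R_Ff=\big(\langle f,f_i(\cdot-k)\rangle\big)_{i,k}.$$

With $\|c\|_{\ell^p}=\sum_i\|(c_{ik})_k\|_{\ell^p}$, the following standard estimates [3] hold for $1\le p\le\infty$:

$$\|T_Fc\|_{W(L^p)}\le\|c\|_{\ell^p}\max_i\|f_i\|_{W(L^1)},\qquad \|R_Ff\|_{\ell^p}\le\|f\|_p\sum_i\|f_i\|_{W(L^1)}.\tag{2.1}$$

### 2.1. Shift-invariant spaces and admissible generators

The Zak transform of $\Phi\in W_0(L^1)^r$ is the continuous $\mathbb C^r$-valued function

$$Z(x,\xi)=\sum_{k\in\mathbb Z^d}\Phi(x+k)e^{-2\pi ik\cdot\xi}.$$

It is $\mathbb Z^d$-periodic in $\xi$, and

$$Z(x+n,\xi)=e^{2\pi in\cdot\xi}Z(x,\xi),\qquad n\in\mathbb Z^d.\tag{2.2}$$

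Put $E(\xi)=\operatorname{span}\{Z(x,\xi):x\in\mathbb R^d\}$. The periodic function $x\mapsto e^{-2\pi ix\cdot\xi}Z(x,\xi)$ has Fourier coefficients $\hat\Phi(\xi+k)$, so $\dim E(\xi)$ is the rank in (1.3). We call $\xi_0$ a *singular frequency* if $\dim E(\xi)$ is not constant in any neighborhood of $\xi_0$.

By a *quasi-analytic sequence* we mean a sequence $1=M_0\le M_1\le\cdots$ such that $(M_n/n!)$ is logarithmically convex and $\sum_nM_n/M_{n+1}=\infty$. The choice $M_n=n!$ corresponds to real analytic functions.

**Definition 2.1.** A generator $\Phi\in W_0(L^1)^r$ is *admissible* if for each singular frequency there are an open neighborhood $O$, a quasi-analytic sequence $M$ and a constant $A$ such that $Z(x,\cdot)$ is smooth in $O$ and

$$|\partial_\xi^\alpha Z(x,\xi)|\le A^{|\alpha|+1}M_{|\alpha|}\qquad\text{for all }x\in[0,1]^d,\ \xi\in O,\ \alpha\in\mathbb N_0^d.\tag{2.3}$$

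A generator satisfying (1.3) has no singular frequency, so it is admissible.

A *weight* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. It is *regular* if, on some half-line $[t_0,\infty)$ with $t_0>0$, it is $C^1$, $\omega'(t)$ is nonincreasing and $t\omega'(t)$ is nondecreasing. Examples are weights equal for large $t$ to $ct^b$ with $0<b\le1$, or to $ct/\log^bt$ with $b\ge0$.

### 2.2. Definable sets

Fix a quasi-analytic sequence $M$. Consider the restrictions to closed cubes of real functions $f$ that satisfy $|\partial^\alpha f|\le A^{|\alpha|+1}M_{|\alpha|}$, for some $A$, in a neighborhood of the cube. A set is *definable* if it is obtained from the graphs of these functions and from semialgebraic sets by finitely many unions, complements, products and coordinate projections. A map is definable if its graph is, where $\mathbb C$ is identified with $\mathbb R^2$. Definability is preserved by compositions, closures, derivatives, distance functions and suprema over definable families.

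Rolin, Speissegger and Wilkie [22] proved that this structure is o-minimal and polynomially bounded, and that it has $C^\infty$ cell decomposition. We use only the following consequences. See [13, Chapters 3 and 4] for cells and dimension, and Miller [20] for (D4).

- **(D1)** Every definable $Y\subset\mathbb R^d$ is a finite disjoint union of cells. After a permutation of the coordinates, a cell of dimension $s$ is the graph of a definable $C^\infty$ map $\sigma:\Omega\to\mathbb R^{d-s}$, with $\Omega\subset\mathbb R^s$ open and connected. The largest $s$ that occurs is $\dim Y$. We put $\dim\emptyset=-1$.
- **(D2)** Dimension is invariant under definable bijections, and the dimension of a finite union is the largest of the dimensions. A definable subset of $\mathbb R^s$ with empty interior has dimension less than $s$. If $Y\ne\emptyset$, then $\dim(\overline Y\setminus Y)<\dim Y$.
- **(D3)** A nonincreasing definable function $\lambda:(0,1]\to[0,\infty)$ satisfies $\lambda(\delta)\le C\delta^{-n}$ for some $C$ and $n$.
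- **(D4)** A definable $C^\infty$ function on a connected open set vanishes identically if it vanishes on a nonempty open subset.

## 3. Main results

Let $\gamma,a>0$ with $\gamma+a\sqrt d\le1$. A countable set $X=\{x_j\}$ is *$\gamma$-dense* if the closed balls $B_\gamma(x_j)$ cover $\mathbb R^d$. It is *separated* if $\inf_{j\ne l}|x_j-x_l|>0$. For a $\gamma$-dense set we choose measurable functions $\beta_j\ge0$, vanishing outside $B_\gamma(x_j)$, with $\sum_j\beta_j=1$.

We consider the two kinds of averaging functions studied in [6].

- **(I)** $\psi_{x_j}=a^{-d}\psi((\cdot-x_j)/a)$, where $\psi\in L^1$ is fixed and $\int\psi=1$.
- **(II)** $\operatorname{supp}\psi_{x_j}\subset x_j+[-a,a]^d$, $\int\psi_{x_j}=1$ and $\|\psi_{x_j}\|_1\le B$, where $B$ is fixed.

In both cases put

$$A_Xf=\sum_j\langle f,\psi_{x_j}\rangle\beta_j.$$

For a sequence $y=(y_j)$ let $\|y\|_{p,X}=\big(\sum_j|y_j|^p\int\beta_j\big)^{1/p}$ if $p<\infty$, and $\|y\|_{\infty,X}=\sup_j|y_j|$.

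### 3.1. Stable envelopes and the approximation-projection algorithm

Our first theorem provides the projection used by the algorithm.

**Theorem 3.1.** *Let $\Phi$ be admissible. There are $N\ge1$, $G\in W_0(L^1)^N$ and $U\in\mathcal D^N$ such that, for every $1\le p\le\infty$,*

$$R_UT_G=I\ \text{ on }(\ell^p)^N\qquad\text{and}\qquad S^p(\Phi)\subset V^p(G).$$

*In particular, $\|T_Gc\|_p\approx\|c\|_{\ell^p}$, and $P_0=T_GR_U$ is a projection of $L^p$ onto $V^p(G)$ whose norm is bounded independently of $p$.*

We call $V^p(G)$ a *stable envelope* of $S^p(\Phi)$.

**Theorem 3.2.** *Let $\Phi$ be admissible, let $G,U$ be as in Theorem 3.1, and let the averaging functions be of kind (I) or (II). There is a function $\varepsilon=\varepsilon(\gamma,a)$, determined by $G$, $U$ and $\psi$ or $B$, which tends to $0$ as $(\gamma,a)\to(0,0)$ and has the following properties for every $1\le p\le\infty$ and every $\gamma$-dense set $X$.*

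*(i) Let $P$ be a bounded projection on $L^p$ with $S^p(\Phi)\subset\operatorname{Ran}P\subset V^p(G)$, and suppose that $\alpha:=\varepsilon\|P\|<1$. For every $f\in S^p(\Phi)$, the iterates*

$$f_0=0,\qquad f_{n+1}=f_n+PA_X(f-f_n)\tag{3.1}$$

*converge to $f$ in $L^p$, in $W(L^p)$ and uniformly. More precisely, with $C$ depending only on $G$ and $U$,*

$$\|f-f_n\|_p\le\alpha^n\|f\|_p,\qquad\|f-f_n\|_{W(L^p)}\le C\alpha^n\|f\|_p.\tag{3.2}$$

*(ii) For every $f\in S^p(\Phi)$,*

$$(1-\varepsilon)\|f\|_p\le\big\|(\langle f,\psi_{x_j}\rangle)_j\big\|_{p,X}\le(1+\varepsilon)\|f\|_p.\tag{3.3}$$

*If $X$ is also separated and $\varepsilon<1$, then (1.2) holds.*

The choice $P=P_0$ is always available. It gives thresholds for $\gamma$ and $a$, and a bound for the rate, that are valid for all $p$ at once.

*Remark 3.1.* If the shifts of $\Phi\in W_0(L^1)^r$ form a $p$-frame, then $\Phi$ is admissible and $S^p(\Phi)=V^p(\Phi)$. Any bounded projection onto $V^p(\Phi)$ may then be used in (3.1). Thus Theorem 3.2 contains Theorems 3.1 and 3.2 of [6]. For $p=2$ and any admissible $\Phi$, one may use the orthogonal projection onto $S^2(\Phi)$.

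In general one cannot project onto $S^p(\Phi)$ itself.

**Example 3.1.** Let $d=2$, let $v_1,v_2,v_3\in\mathcal D$ be orthonormal, and put $\nabla_if=f(\cdot-e_i)-f$. The generator

$$\phi=\nabla_1^2v_1+\nabla_2^2v_2+\nabla_1\nabla_2v_3$$

is admissible, but there is no bounded projection of $L^1$ onto $S^1(\phi)$.

### 3.2. The critical decay

The next theorem identifies the decay under which no condition on the shifts is needed.

**Theorem 3.3.** *Let $d\ge1$ and let $\omega$ be a weight.*

*(i) Suppose that $\omega$ is regular and*

$$\int_1^\infty\frac{\omega(t)}{t^2}\,dt=\infty.\tag{3.4}$$

*Then every continuous $\Phi$ with $|\Phi(x)|\le Ce^{-\omega(|x|)}$ is admissible. Hence Theorems 3.1 and 3.2 apply to it.*

*(ii) Suppose that the integral in (3.4) is finite. Then there is a Schwartz function $\phi$ with $|\phi(x)|\le e^{-\omega(|x|)}$, whose set of singular frequencies is $\mathbb Z^d$, and there are nonzero $F_n\in V^1(\phi)$, such that*

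$$\lim_{n\to\infty}\frac{\big\|(\langle F_n,\psi(\cdot-x_j)\rangle)_j\big\|_{\ell^p}}{\|F_n\|_p}=0\tag{3.5}$$

*for every $1\le p\le\infty$, every $\psi\in L^1$ and every separated set $X$.*

For the generator in (ii), the estimate (1.2) therefore fails for all averages of kind (I), however dense the separated set $X$ and however small $a$.

### 3.3. Reconstruction from noisy data

Suppose that only the perturbed values $y_j=\langle f,\psi_{x_j}\rangle+z_j$ are known. The algorithm becomes

$$f_0=0,\qquad f_{n+1}=f_n+P\Big(\sum_jy_j\beta_j-A_Xf_n\Big).\tag{3.6}$$

**Theorem 3.4.** *Under the hypotheses of Theorem 3.2(i), let $f\in S^p(\Phi)$ and $\|z\|_{p,X}<\infty$. Then the iterates (3.6) converge to the unique $f_\infty\in\operatorname{Ran}P$ with $P\big(\sum_jy_j\beta_j-A_Xf_\infty\big)=0$, and*

$$\|f-f_n\|_p\le\alpha^n\|f\|_p+\frac{\|P\|}{1-\alpha}\|z\|_{p,X}.$$

### 3.4. Convergence rate

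For rapidly decaying generators the envelope can be chosen well localized, and it inherits Hölder continuity.

**Theorem 3.5.** *Let $\Phi$ be as in Theorem 3.3(i), and let $m\ge d+1$ be an integer. Then $G$ can be chosen with $|G(x)|\le C(1+|x|)^{-m}$. Suppose in addition that, for some $0<\tau\le1$ and every $n$,*

$$|\Phi(x+y)-\Phi(x)|\le C_n|y|^\tau(1+|x|)^{-n},\qquad |y|\le1.\tag{3.7}$$

*In case (I), suppose also that $\int|t|^\tau|\psi(t)|dt<\infty$. Then, for this $G$, Theorem 3.2 holds with $\varepsilon(\gamma,a)\le C(\gamma^\tau+a^\tau)$.*

*Remark 3.2.* The constant $C$ and the number $N$ of generators of the envelope depend on $\Phi$. Our proof does not give explicit bounds for them.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

We begin with the division lemma. Let $K\subset\mathbb R^d$ be a closed cube. Let $C^\infty(K)$ consist of the restrictions to $K$ of smooth complex functions on $\mathbb R^d$. Let $C^n(K)$ be the usual Banach space, with norm $\|h\|_{(n)}=\max_{|\alpha|\le n}\sup_K|\partial^\alpha h|$. Definability refers to one fixed quasi-analytic sequence.

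**Lemma 4.1.** *Let $\mathcal F\subset C^\infty(K)^r$ be any family of definable maps. Let $\mathcal M$ be the set of finite sums $\sum b_if_i$ with $b_i\in C^\infty(K)$ and $f_i\in\mathcal F$. For every $m$ there are a finite set $\mathcal G\subset\mathcal F$, an integer $L$ and a constant $C$ such that each $h\in\mathcal M$ can be written as*

$$h=\sum_{g\in\mathcal G}b_g\,g,\qquad b_g\in C^m(K),\qquad\sum_{g\in\mathcal G}\|b_g\|_{(m)}\le C\|h\|_{(L)}.$$

*Proof.* For finite $\mathcal G\subset\mathcal F$, let $[h]_{\mathcal G}\in[0,\infty]$ be the infimum of $\sum\|b_g\|_{(m)}$ over all representations $h=\sum_{g\in\mathcal G}b_gg$. This quantity does not increase when $\mathcal G$ is enlarged. Since $C^m(K)$ is complete, $[h]_{\mathcal G}\le\sum_n[h_n]_{\mathcal G}$ whenever $h=\sum_nh_n$ pointwise on $K$.

Supports are taken relative to $K$, and the distance to the empty set is $\infty$. Call a compact definable set $Y\subset K$ *good* if there are a finite $\mathcal G\subset\mathcal F$, an integer $L\ge m$ and a constant $C$ such that

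$$[h]_{\mathcal G}\le C\delta^{-L}\|h\|_{(L)}\quad\text{whenever }h\in\mathcal M,\ 0<\delta\le1,\ \operatorname{dist}(\operatorname{supp}h,Y)\ge\delta.\tag{4.1}$$

The set $K$ is good, since only $h=0$ is then concerned. The lemma asserts that $\emptyset$ is good. It therefore suffices to start from a good set $Y$ of dimension $s\ge0$ and to construct a good set $Y'$ of smaller dimension. Fix $\mathcal G$ and $L$ as in (4.1), and put $q=2L+1$.

For $S\subset\mathbb R^d$ and $0<t\le1$, let $\eta_{S,t}$ be a smooth function which equals $1$ where $\operatorname{dist}(\cdot,S)\le t/4$, vanishes where $\operatorname{dist}(\cdot,S)\ge3t/4$, and satisfies $|\partial^\alpha\eta_{S,t}|\le C_\alpha t^{-|\alpha|}$. It is obtained by mollifying the indicator of the $t/2$-neighborhood of $S$.

*Step 1. Functions that are flat on $Y$.* Say that $h$ is *flat* on a set if all its derivatives of order less than $q$ vanish there. We claim that

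$$[h]_{\mathcal G}\le C\|h\|_{(q)}\qquad\text{if }h\in\mathcal M\text{ is flat on }Y.\tag{4.2}$$

Put $\eta_n=\eta_{Y,2^{-n}}$ and $h_n=(\eta_n-\eta_{n+1})h\in\mathcal M$. Since $h=0$ on $Y$, we have pointwise

$$h=(1-\eta_0)h+\sum_{n\ge0}h_n.$$

On the support of $h_n$ we have $2^{-n-3}\le\operatorname{dist}(\cdot,Y)\le2^{-n}$. Taylor's formula on the convex set $K$ gives

$$|\partial^\alpha h(\xi)|\le C\operatorname{dist}(\xi,Y)^{q-|\alpha|}\|h\|_{(q)},\qquad|\alpha|\le q.$$

By Leibniz's rule, $\|h_n\|_{(L)}\le C2^{-n(q-L)}\|h\|_{(q)}$. Hence (4.1) gives $[h_n]_{\mathcal G}\le C2^{-n}\|h\|_{(q)}$. The term $(1-\eta_0)h$ is covered by (4.1) with $\delta=1/4$. Summing proves (4.2).

*Step 2. Choice of $Y'$ and of the new generators.* Decompose $Y$ into cells by (D1). Let $\Gamma$ be a cell of dimension $s$. In suitably permuted coordinates $\xi=(y,z)\in\mathbb R^s\times\mathbb R^{d-s}$ we have $\Gamma=\{(y,\sigma(y)):y\in\Omega\}$. For $h\in C^\infty(K)^r$ define the vector

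$$\mathcal Jh(y)=\big(\partial_z^\beta h(y,\sigma(y))\big)_{|\beta|<q},\qquad y\in\Omega.$$

If $s=d$, this is $h(y)$. If $s=0$, then $\Omega$ is a single point.

If $\mathcal Jh=0$ on $\Omega$, then $h$ is flat on $\Gamma$. Indeed, extend $h$ smoothly and put $\tilde h(y,z)=h(y,z+\sigma(y))$. Differentiating the identities $\partial_z^\beta\tilde h(y,0)=0$ in $y$ shows that $\tilde h$ is flat on $\Omega\times\{0\}$.

Let $\mathcal F^*=\{\xi^\beta f:f\in\mathcal F,\ \beta\in\mathbb N_0^d\}$ and $\mathcal E(y)=\operatorname{span}\{\mathcal Jf(y):f\in\mathcal F^*\}$. Replacing the coefficients of $h\in\mathcal M$ by their Taylor polynomials of order $q$ at $(y,\sigma(y))$, we see that

$$\mathcal Jh(y)\in\mathcal E(y)\qquad\text{for all }h\in\mathcal M,\ y\in\Omega.\tag{4.3}$$

Let $\rho=\max_{y\in\Omega}\dim\mathcal E(y)$. Choose $f_1,\dots,f_\rho\in\mathcal F^*$ and a $\rho\times\rho$ minor $\Delta$ of the matrix $(\mathcal Jf_1,\dots,\mathcal Jf_\rho)$ that is not identically zero. If $\rho=0$, put $\Delta=1$. Wherever $\Delta(y)\ne0$, the vectors $\mathcal Jf_i(y)$ form a basis of $\mathcal E(y)$, by maximality of $\rho$.

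The function $\Delta$ is smooth and definable on $\Omega$. By (D4) its zero set has empty interior. By (D2), the set

$$\Gamma^0=\{(y,\sigma(y)):\Delta(y)=0\}$$

has dimension less than $s$.

Let $Y'$ be the closure of the union of the cells of dimension less than $s$ and of the sets $\overline\Gamma\setminus\Gamma$ and $\Gamma^0$, where $\Gamma$ runs through the cells of dimension $s$. Then $Y'\subset Y$ is compact and definable, and $\dim Y'<s$ by (D2). Choose a finite set $\mathcal G'$ with $\mathcal G\subset\mathcal G'\subset\mathcal F$ such that each $f_i$, for each cell $\Gamma$, is a monomial multiple of a member of $\mathcal G'$.

*Step 3. Matching derivatives along one cell.* Fix a cell $\Gamma$ of dimension $s$. For $0<\delta\le1$ put

$$\Gamma_\delta=\{\xi\in\Gamma:\operatorname{dist}(\xi,Y')\ge\delta\},\qquad\Omega_\delta=\{y\in\Omega:(y,\sigma(y))\in\Gamma_\delta\}.$$

The set $\Gamma_\delta$ is compact, because $\overline\Gamma\setminus\Gamma\subset Y'$. Thus $\Omega_\delta$ is a compact subset of $\{\Delta\ne0\}$. The closure of any other cell $\Gamma_*$ lies in $\Gamma_*\cup Y'$, so it does not meet $\Gamma_\delta$. Consequently

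$$t(\delta):=\min\{1,\operatorname{dist}(\Gamma_\delta,Y\setminus\Gamma)\}>0.$$

By (D3),

$$\frac1{t(\delta)}+\sup_{\Omega_\delta}\Big(\frac1{|\Delta|}+\sum_{|\alpha|\le q}|\partial^\alpha\sigma|\Big)\le C\delta^{-n_1},\tag{4.4}$$

since the left side is a finite, nonincreasing, definable function of $\delta$. Here the supremum over the empty set is $0$.

Now let $h\in\mathcal M$ with $\operatorname{dist}(\operatorname{supp}h,Y')\ge\delta$. Then $\mathcal Jh=0$ on $\Omega\setminus\Omega_\delta$. By (4.3) and Cramer's rule, there are unique smooth functions $c_i$ on $\{\Delta\neq0\}$ with

$$\mathcal Jh(y)=\sum_{i=1}^\rho c_i(y)\mathcal Jf_i(y).\tag{4.5}$$

They vanish outside the compact set $\Omega_\delta$. Extended by zero, they are smooth on $\mathbb R^s$, and (4.5) holds on all of $\Omega$. Cramer's formula, the chain rule and (4.4) give

$$\|c_i\|_{C^q(\mathbb R^s)}\le C\delta^{-n_2}\|h\|_{(2q)}.$$

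Define

$$h_\Gamma(y,z)=\eta_{\Gamma_\delta,t(\delta)}(y,z)\sum_{i=1}^\rho c_i(y)f_i(y,z).$$

Then $h_\Gamma\in\mathcal M$, and $h_\Gamma$ vanishes near $Y\setminus\Gamma$. The cutoff equals $1$ near $\Gamma_\delta$, while the $c_i$ do not depend on $z$ and vanish outside $\Omega_\delta$. So (4.5) gives $\mathcal Jh_\Gamma=\mathcal Jh$ on $\Omega$, and $h-h_\Gamma$ is flat on $\Gamma$. Using (4.4) once more, we obtain

$$\|h_\Gamma\|_{(q)}+[h_\Gamma]_{\mathcal G'}\le C\delta^{-n_3}\|h\|_{(2q)}.\tag{4.6}$$

The constants and exponents here do not depend on $h$ or $\delta$.

*Step 4. Conclusion.* For $h$ as in Step 3, put $w=h-\sum_\Gamma h_\Gamma$, where the sum is over the cells of dimension $s$. Then $w\in\mathcal M$ is flat on each of these cells. It vanishes near the remaining cells, since they lie in $Y'$ and in every set $Y\setminus\Gamma$. Hence $w$ is flat on $Y$. By (4.2) and (4.6),

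$$[h]_{\mathcal G'}\le C\|w\|_{(q)}+\sum_\Gamma[h_\Gamma]_{\mathcal G'}\le C\delta^{-n_4}\|h\|_{(2q)}.$$

Thus $Y'$ is good, with $\max(2q,n_4)$ in place of $L$. ∎

We apply this lemma to spatial averages of the Zak transform. For $u\in\mathcal D$ put

$$Z_u(\xi)=\int Z(x,\xi)u(x)\,dx=\sum_k\langle\Phi,u(\cdot-k)\rangle e^{-2\pi ik\cdot\xi}.$$

Let $Q=[-1,1]^d$. Let $\mathcal A$ be the algebra of functions

$$b(x,\xi)=\sum_kb_k(x)e^{-2\pi ik\cdot\xi},\qquad b_k\in C(Q),\qquad\sum_k\|b_k\|_{C(Q)}<\infty.$$

It contains the components of $Z$ and all absolutely convergent Fourier series in $\xi$.

**Lemma 4.2.** *Let $\Phi$ be admissible. There are orthonormal $u_1,\dots,u_N\in\mathcal D$ and functions $b_1,\dots,b_N\in\mathcal A$ such that*

$$Z(x,\xi)=\sum_{i=1}^Nb_i(x,\xi)Z_{u_i}(\xi),\qquad x\in Q,\ \xi\in\mathbb R^d.\tag{4.7}$$

*Proof.* It suffices to prove the following local statement. Each $\xi_0$ is the center of a closed cube $K$ of side less than $1$ such that, for every smooth periodic $\theta$ supported in $\operatorname{int}K+\mathbb Z^d$, the function $\theta(\xi)Z(x,\xi)$ is a finite sum $\sum b_iZ_{u_i}$ with $b_i\in\mathcal A$ and $u_i\in\mathcal D$. Indeed, we then sum over a finite partition of unity on $\mathbb T^d$, and replace the $u_i$ by an orthonormal basis of a nonzero finite-dimensional subspace of $\mathcal D$ containing them.

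*Case 1: $\xi_0$ is not singular.* Each $Z_u(\xi)$ lies in $E(\xi)$. These vectors span $E(\xi)$, by (2.2) and because $Z(x,\xi)$ is a limit of them for $x\in[0,1]^d$.

Let $\rho=\dim E(\xi_0)$. If $\rho=0$, then $Z$ vanishes for $\xi$ near $\xi_0$ and there is nothing to prove. Otherwise choose $u_1,\dots,u_\rho\in\mathcal D$ and a $\rho\times\rho$ minor $\Delta$ of $(Z_{u_1},\dots,Z_{u_\rho})$ with $\Delta(\xi_0)\ne0$. Choose $K$ so small that $\Delta\ne0$ and $\dim E(\xi)=\rho$ on $K$. Cramer's rule gives

$$\theta Z=\sum_{i=1}^\rho\frac\theta\Delta\,\Delta_i\,Z_{u_i},$$

where $\Delta_i\in\mathcal A$ is the minor with its $i$-th column taken from $Z(x,\xi)$.

Let $\eta\ge0$ be smooth and periodic, zero on $\operatorname{supp}\theta$ and positive outside $K+\mathbb Z^d$. Then $\theta/\Delta=\theta\overline\Delta/(|\Delta|^2+\eta)$, and the denominator has no zeros. By Wiener's lemma, $\theta/\Delta$ has an absolutely convergent Fourier series. This settles Case 1.

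*Case 2: (2.3) holds in a neighborhood $O$ of $\xi_0$.* Take $K\subset O$ and an integer $m\ge d+1$. The functions $Z_u$ satisfy bounds of the form (2.3) with the same sequence $M$. So the family $\mathcal F=\{Z_u|_K:u\in\mathcal D\}$ consists of definable maps. Let $\mathcal M$, $L$ and $\mathcal G=\{Z_{u_1}|_K,\dots,Z_{u_n}|_K\}$ be as in Lemma 4.1.

For $h\in\mathcal M$, regard $\theta h$ as a periodic function supported in $K+\mathbb Z^d$. By Lemma 4.1, the equation

$$\sum_{i=1}^nb_iZ_{u_i}=\theta h\tag{4.8}$$

has a solution $b$ in the Sobolev space $H^m(\mathbb T^d)^n$ of norm at most $C\|h\|_{(L)}$. The solutions of the homogeneous equation form a closed subspace. Let $\Lambda h$ be the solution of (4.8) orthogonal to this subspace. Then $\Lambda$ is linear and $\|\Lambda h\|_{H^m}\le C\|h\|_{(L)}$. Hence $\Lambda$ extends continuously to the closure $\overline{\mathcal M}$ of $\mathcal M$ in $C^L(K)^r$, and $b=\Lambda h$ still solves (4.8).

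The map $x\mapsto Z(x,\cdot)|_K$ is continuous from $Q$ to $C^0(K)^r$. By (2.2) and (2.3), it is bounded in $C^{L+1}(K)^r$. By the Arzelà–Ascoli theorem it is therefore continuous into $C^L(K)^r$.

Let $x\in[0,1]^d$, and let $u\in\mathcal D$ be nonnegative with integral one and with support shrinking to $x$. Then $Z_u\to Z(x,\cdot)$ in $C^L(K)^r$, so $Z(x,\cdot)|_K\in\overline{\mathcal M}$. By (2.2) the same holds for every $x\in Q$.

Put $b(x,\cdot)=\Lambda(Z(x,\cdot)|_K)$. This is a continuous map from $Q$ to $H^m(\mathbb T^d)^n$. Its Fourier coefficients $b_{ik}(x)$ are therefore continuous in $x$, and

$$\|b_{ik}\|_{C(Q)}\le C(1+|k|)^{-m}.\tag{4.9}$$

Since $m>d$, we have $b_i\in\mathcal A$, and (4.8) is the required identity. ∎

*Proof of Theorem 3.1.* Let $U=(u_1,\dots,u_N)$ and $b_i=\sum_kb_{ik}(x)e^{-2\pi ik\cdot\xi}$ be as in Lemma 4.2. Comparing Fourier coefficients in (4.7) gives

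$$\Phi(x+n)=\sum_{i}\sum_{l\in\mathbb Z^d}b_{i,n-l}(x)\langle\Phi,u_i(\cdot-l)\rangle,\qquad x\in Q,\ n\in\mathbb Z^d.$$

Choose $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_n\chi(\cdot-n)=1$, and define

$$h_i=\sum_k(\chi b_{ik})(\cdot-k)\in W_0(L^1),\qquad H=(h_1,\dots,h_N).\tag{4.10}$$

For $y\in\mathbb R^d$, apply the preceding identity with $x=y-n$, multiply by $\chi(y-n)$ and sum over $n$. The result is

$$\Phi(y)=\sum_{i,l}\langle\Phi,u_i(\cdot-l)\rangle h_i(y-l).$$

It follows that $T_HR_UT_\Phi c=T_\Phi c$ for every bounded $c$, all sums being absolutely convergent. By (2.1),

$$T_HR_Uf=f\qquad\text{for all }f\in S^p(\Phi),\ 1\le p\le\infty.\tag{4.11}$$

Now put

$$g_i=h_i+u_i-T_UR_Uh_i\in W_0(L^1),\qquad G=(g_1,\dots,g_N).\tag{4.12}$$

Then $T_G=T_H+T_U-T_UR_UT_H$. The shifts of the $u_i$ are orthonormal, so $R_UT_U=I$. Hence

$$R_UT_G=R_UT_H+I-R_UT_H=I.$$

For $f\in S^p(\Phi)$, (4.11) gives

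$$T_GR_Uf=f+T_UR_Uf-T_UR_Uf=f.$$

Thus $S^p(\Phi)\subset V^p(G)$. The remaining assertions follow from $R_UT_G=I$ and (2.1). ∎

### 4.2. Proof of Theorem 3.2

On the envelope we can use the oscillation method of [2, 6]. For $g\in W_0(L^1)$, $0<\gamma\le1$ and $t\in\mathbb R^d$, put

$$D_{\gamma,t}g(x)=\sup_{|y|\le\gamma}|g(x+y+t)-g(x)|.$$

A cube of side $3$ is covered by $4^d$ lattice cubes, so

$$\|D_{\gamma,t}g\|_{W(L^1)}\le(4^d+1)\|g\|_{W(L^1)}.\tag{4.13}$$

The left side tends to $0$ as $(\gamma,t)\to(0,0)$. This is clear for compactly supported $g$, and the general case follows by density and (4.13).

In cases (I) and (II) respectively, define

$$o_i=\int(D_{\gamma,at}g_i)\,|\psi(t)|\,dt,\qquad o_i=B\,D_{\gamma+a\sqrt d,\,0}\,g_i.$$

Put

$$\varepsilon(\gamma,a)=\Big(\sum_i\|u_i\|_{W(L^1)}\Big)\max_i\|o_i\|_{W(L^1)}.\tag{4.14}$$

Then $\varepsilon\to0$ as $(\gamma,a)\to(0,0)$. In case (I) this follows from Minkowski's inequality, (4.13) and dominated convergence.

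Let $f=T_Gc\in V^p(G)$, so that $c=R_Uf$. Put $y_j=\langle f,\psi_{x_j}\rangle$. Since $\int\psi_{x_j}=1$, we have

$$|f(x)-y_j|\le f^\sharp(x):=\sum_{i,k}|c_{ik}|\,o_i(x-k)\qquad\text{for }x\in B_\gamma(x_j).\tag{4.15}$$

By (2.1), $\|f^\sharp\|_p\le\varepsilon\|f\|_p$. Multiplying (4.15) by $\beta_j(x)$ and summing gives

$$\|f-A_Xf\|_p\le\varepsilon\|f\|_p,\qquad f\in V^p(G).\tag{4.16}$$

(i) On $\operatorname{Ran}P$ we have $I-PA_X=P(I-A_X)$. By (4.16), this operator maps $\operatorname{Ran}P$ into itself with norm at most $\alpha$. Since $f-f_n=(I-PA_X)^nf$, the first estimate in (3.2) follows. The second follows from (2.1), because $f-f_n=T_GR_U(f-f_n)$.

(ii) Let $p<\infty$. Minkowski's inequality for the probability weights $\beta_j(x)$, together with (4.15), gives

$$\Big|\Big(\sum_j|y_j|^p\beta_j(x)\Big)^{1/p}-|f(x)|\Big|\le f^\sharp(x).$$

Taking $L^p$ norms proves (3.3). Since $\int\beta_j\le|B_\gamma|$, the lower bound in (1.2) follows.

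If $X$ is separated, choose $0<\delta\le\gamma$ such that the balls $B_\delta(x_j)$ are disjoint. Integrating $|y_j|^p\le(|f|+f^\sharp)^p$ over these balls gives the upper bound in (1.2). For $p=\infty$, all assertions follow directly from (4.15). ∎

### 4.3. Verification of Example 3.1

The Zak transform of $\phi$ is, for $x\in[0,1]^d$, a trigonometric polynomial in $\xi$ of bounded degree with bounded coefficients. So $\phi$ is admissible. For the second assertion we use the averaging of projections [23], in a discrete form of the classical arguments of de Leeuw and Mirkil [11] and of Henkin [16].

Put $v=(v_1,v_2,v_3)$ and $\mathcal Hc=(\nabla_1^2c,\nabla_2^2c,\nabla_1\nabla_2c)$. Then $T_\phi=T_v\mathcal H$ and $R_vT_v=I$. Suppose that $P$ is a bounded projection of $L^1$ onto $S^1(\phi)$. The operator $\Pi=R_vPT_v$ on $(\ell^1)^3$ satisfies $\Pi\mathcal H=\mathcal H$. Its range lies in the shift-invariant, weak\*-closed subspace

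$$\{(c_1,c_2,c_3):\nabla_2c_1=\nabla_1c_3\}.$$

Average the conjugates of $\Pi$ by the shifts $k\in[-n,n]^2\cap\mathbb Z^2$. A subsequence of these averages converges pointwise in the weak\* topology. The limit has the same two properties and commutes with shifts. It is therefore a convolution with a summable matrix sequence, and it has a continuous symbol $\Theta(\xi)$.

Put $s_l=e^{-2\pi i\xi_l}-1$ for $l=1,2$. The range condition gives $(s_2,0,-s_1)\Theta(\xi)=0$. Hence $\det\Theta(\xi)=0$ for $\xi\notin\mathbb Z^2$. On the other hand, $\Theta(\xi)$ fixes the vector $(s_1^2,s_2^2,s_1s_2)$. Take $\xi=t\zeta$, divide by $t^2$ and let $t\to0$. We find that $\Theta(0)$ fixes $(\zeta_1^2,\zeta_2^2,\zeta_1\zeta_2)$ for every $\zeta\in\mathbb R^2$. These vectors span $\mathbb C^3$, so $\Theta(0)=I$. This contradicts the continuity of $\det\Theta$. ∎

### 4.4. Proof of Theorem 3.3

We need two lemmas on weights. The first is a form of the usual passage from a weight to its moment sequence.

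**Lemma 4.3.** *Let $\omega$ be a regular weight satisfying (3.4). Then $\omega(t)/\log t\to\infty$, and there are a quasi-analytic sequence $M$ and a constant $C$ such that*

$$\sup_{t\ge0}t^ne^{-\omega(t)/2}\le C^{n+1}M_n,\qquad n\ge0.$$

*Proof.* The function $\nu(t)=t\omega'(t)/2$ is continuous and nondecreasing on $[t_0,\infty)$. By Fubini's theorem,

$$\int_{t_0}^\infty\frac{\nu(t)}{t^2}dt=\frac12\int_{t_0}^\infty\frac{\omega(t)-\omega(t_0)}{t^2}dt=\infty.$$

Hence $\nu(t)\to\infty$, and so $\omega(t)/\log t\to\infty$.

Fix an integer $n_0>\nu(t_0)$. For $n\ge n_0$, let $\mu_n$ be the least $t\ge t_0$ with $\nu(t)=n$. Then $\mu_n$ increases, and $\mu_n/n=2/\omega'(\mu_n)$ is nondecreasing. Put $\mu_n=n\mu_{n_0}/n_0$ for $1\le n<n_0$, and

$$M_n=\prod_{l=1}^n\frac{\mu_l}{\mu_1}.$$

Then $1=M_0\le M_1\le\cdots$, and $(M_n/n!)$ is logarithmically convex. Moreover,

$$\sum_{n\ge n_0}\frac1{\mu_n}=\int_{t_0}^\infty\#\{n\ge n_0:\mu_n\le t\}\frac{dt}{t^2}\ge\int_{t_0}^\infty\frac{\nu(t)-n_0}{t^2}dt=\infty.$$

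So $M$ is quasi-analytic.

Let $\lambda_n=\sup_{t\ge t_0}t^ne^{-\omega(t)/2}$, which is finite. The logarithmic derivative of $t^ne^{-\omega(t)/2}$ is $(n-\nu(t))/t$. For $n\ge n_0$ the supremum is therefore attained at $\mu_n$, and hence $\lambda_n\le\mu_n\lambda_{n-1}$. Iterating gives $\lambda_n\le C^{n+1}M_n$. For $t\le t_0$ we use $t^n\le t_0^nM_n$. ∎

The second lemma is Ingham's construction [17]. We include it for completeness.

**Lemma 4.4.** *Let $\omega$ be a weight with $\int_1^\infty\omega(t)t^{-2}dt<\infty$. For every ball $O\subset\mathbb R^d$ with center $\zeta$, there is a Schwartz function $b$ with $\operatorname{supp}\hat b\subset O$, $\hat b(\zeta)\ne0$ and $|b(x)|\le e^{-\omega(|x|)}$.*

*Proof.* Put $k_n=\lceil\omega(2^{n+1}\sqrt d)\rceil+n^2$. Then $\sum_nk_n2^{-n}<\infty$. The product

$$b_0(t)=\prod_{n\ge n_0}\Big(\frac{\sin(2^{-n}et)}{2^{-n}et}\Big)^{2k_n}$$

converges locally uniformly, and $0\le b_0\le1=b_0(0)$. Its Fourier transform is supported in $[-\delta,\delta]$, where $\delta=(e/\pi)\sum_{n\ge n_0}k_n2^{-n}$.

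If $n\ge n_0$ and $2^n\le|t|\le2^{n+1}$, the $n$-th factor gives

$$b_0(t)\le e^{-2k_n}\le e^{-\omega(\sqrt d|t|)-n^2}.$$

So $b_0$ decays faster than any power. Its Fourier transform is then smooth and compactly supported, and $b_0$ is a Schwartz function.

The function $\prod_{l=1}^db_0(x_l)$ has positive integral and is $O(e^{-\omega(|x|)})$. Take $n_0$ large, and multiply this function by $e^{2\pi i\zeta\cdot x}$ and by a small constant. ∎

*Proof of Theorem 3.3.* (i) By Lemma 4.3, $e^{-\omega(t)/2}$ decays faster than any power. Thus $\Phi\in W_0(L^1)^r$. For $x\in[0,1]^d$ and $|\alpha|=n$, the same lemma gives

$$|\partial_\xi^\alpha Z(x,\xi)|\le C(2\pi)^n\sum_k\big(|x+k|+\sqrt d\big)^ne^{-\omega(|x+k|)}\le C_1^{n+1}M_n\sum_ke^{-\omega(|x+k|)/2}.$$

The last sum is bounded in $x$. So (2.3) holds with $O=\mathbb R^d$.

(ii) Choose pairwise disjoint closed balls $O_n\subset(0,1)^d$, $n\ge1$, which shrink to the origin. Let $b_n$ be given by Lemma 4.4 for $O_n$. Let $O_n'\subset O_n$ be a closed ball on which $\hat b_n$ has no zeros.

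The set

$$\Omega=\mathbb R^d\setminus\Big(\Big(\{0\}\cup\bigcup_{n\ge1}O_n'\Big)+\mathbb Z^d\Big)$$

is open and periodic. By Lemma 4.4 and Lindelöf's theorem, there are further functions $b_{-1},b_{-2},\dots$ as in that lemma, with Fourier transforms supported in $\Omega$, such that the sets $\{\hat b_{-n}\ne0\}$ cover $\Omega$.

Choose $l_n\in\mathbb Z^d$, $n\neq0$, with $|l_n|\to\infty$ as $|n|\to\infty$, such that the functions $\hat b_n(\cdot-l_n)$ have pairwise disjoint supports. Put

$$\phi(x)=\sum_{n\ne0}\epsilon_ne^{2\pi il_n\cdot x}b_n(x),$$

where the $\epsilon_n>0$ are so small that $\sum\epsilon_n\le1$ and the series converges in the Schwartz space. Then $|\phi(x)|\le e^{-\omega(|x|)}$. The sequence $(\hat\phi(\xi+k))_k$ vanishes exactly when $\xi\in\mathbb Z^d$. So the set of singular frequencies is $\mathbb Z^d$.

For $n\ge1$, let $\theta_n$ be a nonzero smooth periodic function supported in $O_n'+\mathbb Z^d$. Define $F_n$ by

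$$\hat F_n=\theta_n\hat\phi=\epsilon_n\theta_n\,\hat b_n(\cdot-l_n).$$

The Fourier coefficients of $\theta_n$ are summable, so $F_n\in V^1(\phi)$. Also $F_n\ne0$ and $\operatorname{supp}\hat F_n\subset l_n+[0,1]^d$.

Fix a Schwartz function $\kappa$ such that $\hat\kappa$ has compact support and equals $1$ on $[0,1]^d$. Put $\kappa_n(x)=e^{2\pi il_n\cdot x}\kappa(x)$ and $\psi^*(x)=\overline{\psi(-x)}$. Since $F_n=F_n*\kappa_n$,

$$\langle F_n,\psi(\cdot-x_j)\rangle=\big(F_n*(\kappa_n*\psi^*)*\kappa_n\big)(x_j).$$

As $X$ is separated, $\sup_y\sum_j|\kappa(x_j-y)|<\infty$. Schur's test and Young's inequality now give

$$\big\|(\langle F_n,\psi(\cdot-x_j)\rangle)_j\big\|_{\ell^p}\le C_X\|\kappa_n*\psi^*\|_1\|F_n\|_p.$$

If $\hat\psi$ has compact support, then $\kappa_n*\psi^*=0$ for large $n$. Such functions $\psi$ are dense in $L^1$, and $\|\kappa_n\|_1=\|\kappa\|_1$. Hence $\|\kappa_n*\psi^*\|_1\to0$ for every $\psi\in L^1$. This proves (3.5). ∎

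### 4.5. Proof of Theorem 3.4

Put $w=P\sum_jz_j\beta_j$. By Jensen's inequality, $\|w\|_p\le\|P\|\,\|z\|_{p,X}$. The iteration (3.6) can be written as

$$f-f_{n+1}=(I-PA_X)(f-f_n)-w.$$

By Section 4.2, $I-PA_X$ has norm at most $\alpha<1$ on the Banach space $\operatorname{Ran}P$. So the iteration converges to its unique fixed point, which is characterized by the stated equation. Finally,

$$f-f_n=(I-PA_X)^nf-\sum_{l=0}^{n-1}(I-PA_X)^lw,$$

which gives the error estimate. ∎

### 4.6. Proof of Theorem 3.5

By the proof of Theorem 3.3(i), the bound (2.3) holds on all of $\mathbb R^d$. We may therefore use Case 2 of Lemma 4.2 at every frequency, with the given $m$. Then (4.9) holds for the coefficients in (4.7). By (4.10), $|h_i(x)|\le C(1+|x|)^{-m}$. The entries of $R_Uh_i$ are thus $O((1+|k|)^{-m})$, and (4.12) gives the decay of $G$.

Now assume (3.7). Termwise differentiation in $\xi$ gives, for every $L$,

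$$\|Z(x,\cdot)-Z(x',\cdot)\|_{C^L(\mathbb T^d)}\le C_L|x-x'|^\tau,\qquad x,x'\in Q.$$

The finitely many operators $\Lambda$ used in Lemma 4.2 are linear and bounded. Hence

$$|b_{ik}(x)-b_{ik}(x')|\le C|x-x'|^\tau(1+|k|)^{-m}.$$

Since $\chi$ and the $u_i$ are smooth and compactly supported, (4.10) and (4.12) yield

$$|G(x+y)-G(x)|\le C|y|^\tau(1+|x|)^{-m},\qquad|y|\le1.$$

As $m>d$, it follows that $\|D_{\gamma,t}g_i\|_{W(L^1)}\le C(\gamma+|t|)^\tau$ when $\gamma+|t|\le1$. By (4.13), the same bound holds for all other $t$. Substituting it in (4.14), and using $(\gamma+a|t|)^\tau\le\gamma^\tau+a^\tau|t|^\tau$, we obtain $\varepsilon(\gamma,a)\le C(\gamma^\tau+a^\tau)$ in both cases (I) and (II). ∎
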